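\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\begin{document}

\title[A large dam with a slowly adjustable outflow]{Optimal control of a large dam with a slowly adjustable outflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam with Poisson input has $L$ normal levels. Emptiness and overflow are penalized at rates proportional to $L$, and the water cost is a continuous non-increasing function of the relative level. Abramov minimized the long-run expenses over outflows with a fixed load. We allow the load to depend on the whole past and to move within $[1/2,3/2]$, by at most $r$ per released unit. Normal release times are rescaled copies of a random variable with an exponential moment. Let $R=rL^3$ and $L\to\infty$. We prove that the best fixed load remains asymptotically optimal if and only if $R\to0$. For constant water costs and $L^{-3}\ll r\ll L^{-2}$, the least expenses exceed the water cost by
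$$(1+o(1))\sqrt{j_1j_3R/3}\;\exp\bigl\{-2\sigma^{-2}\sqrt{R/27}\bigr\},$$
where $j_1,j_3,\sigma$ are explicit parameters of the model. The lower bound covers all non-anticipating rules, and a relay rule attains it. For linearly decreasing costs and $L^{-3}\ll r\ll1/\log L$, the excess over the lowest water cost is asymptotic to an explicit multiple of $(\log^2R/R)^{1/3}$.
\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

In the large dam of Abramov \cite{A1,A2}, units of water arrive in a Poisson stream and are released one at a time. We choose the time unit so that the input rate is $1$. In queueing terms, the level is the number of customers and a release is a service. A service that starts at one of the levels $1,\ldots,L$ is called \textit{normal}. A service that starts above $L$ has a given distribution $B_2$ with mean $\rho_2\in(0,1)$. At level $0$ the outflow stops.

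Expenses accrue at rate $j_1L$ while the dam is empty, at rate $j_2L$ during $B_2$-services, and at rate $c(i/L)$ during a normal service started at level $i$. Here $j_1,j_2>0$, and $c$ is a positive, continuous, non-increasing function on $[0,1]$. If $p_1$, $p_2$ and $q_i$ are the corresponding long-run fractions of time, the objective function is
\begin{equation}\label{obj}
J=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc(i/L)q_i .
\end{equation}

The $n$th normal service lasts $(1+\delta_n)\xi_n$. The $\xi_n$ are independent copies of a fixed positive random variable $\xi$ with $\E\xi=1$ and $\E\e^{t\xi}<\infty$ for some $t>0$. The \textit{load} $1+\delta_n$ is the control. We write
$$\sigma^2=\E\xi^2,\qquad j_3=j_2\frac{\rho_2}{1-\rho_2},$$
so that $\sigma^2$ is the parameter $\widetilde\rho_{1,2}$ of \cite{A2}. These assumptions are in force throughout, and $L\to\infty$.

Fixed loads were optimized in \cite{A1} without water costs, in \cite{A2} with water costs, and in \cite{A3} for batch input. The best fixed load is $1+O(1/L)$. For the load $1+\zeta/L$ the expenses tend to
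\begin{equation}\label{F}
F(\zeta)=\frac{\sigma^2}{2}\bigl[j_1f_\zeta(0)+j_3f_\zeta(1)\bigr]+\int_0^1c(y)f_\zeta(y)\,dy,
\end{equation}
where $f_\zeta$ is the probability density on $[0,1]$ proportional to $\e^{2\zeta y/\sigma^2}$ (see Proposition \ref{small} and Remark \ref{remF}). The limiting optimum is thus $J_0=\min_\zeta F(\zeta)$, and $J_0>c(1)$.

It is pointed out in \cite{A2} that a realistic outflow should depend on the level. On the other hand, the outflow of a dam, like the production rate of a plant, can often be changed only gradually. We therefore call a rule \textit{admissible} if $\delta_n$ is chosen at the start of the $n$th normal service from the whole past, possibly with randomization, and
\begin{equation}\label{ramp}
|\delta_n|\le\tfrac12,\qquad|\delta_{n+1}-\delta_n|\le r .
\end{equation}
For such a rule, $J$ means the upper limit, as $n\to\infty$, of the expected expenses up to the $n$th normal service divided by the expected elapsed time. Let $J^*$ be the infimum of $J$ over admissible rules, where $r=r(L)$, and put
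$$R=rL^3 .$$
The value $r=0$ gives the fixed loads of \cite{A1,A2}. We ask two questions.

\smallskip
1. How fast must the load be allowed to move before $J_0$ can be improved?

\smallskip
Theorem \ref{threshold} shows that $J^*\to J_0$ if and only if $R\to0$, and that $J^*\to c(1)$ if and only if $R\to\infty$. Any speed of larger order than $L^{-3}$ therefore removes, in the limit, the damage and all water costs above the lowest one.

\smallskip
2. Beyond this threshold, how small can the expenses be, and which rule achieves this?

\smallskip
For constant water costs, $R\to\infty$ and $rL^2\to0$, Theorem \ref{constant} gives
\begin{equation}\label{main}
J^*-c(1)\sim\sqrt{\frac{j_1j_3R}{3}}\;\exp\Bigl\{-\frac{2}{\sigma^2}\sqrt{\frac{R}{27}}\Bigr\},
\end{equation}
where $\sim$ means that the ratio tends to $1$. On the logarithmic scale this holds under the weaker condition $rL\to0$. The asymptotically optimal rule extrapolates the level linearly, $\sqrt{L/(3r)}$ services ahead. It lowers the load at full speed when this forecast is above a fixed target, and raises it at full speed otherwise. For costs that approach $c(1)$ like a power, with $R\to\infty$ and $r\log L\to0$, Theorem \ref{power} gives the leading term of $J^*-c(1)$ with its constant.

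Control of a rate that may be changed instantly is well studied; see Ata, Harrison and Shepp \cite{AHS} and, for recent work, Qu and Varma \cite{QV}. Under \eqref{ramp} the load becomes a second state variable, and the dam is a noisy double integrator with bounded control. Relay rules with a linear switching function are classical for such systems, and their Fokker--Planck analysis goes back to Barrett \cite{Ba} and Fuller \cite{Fu}. Our Lyapunov function is a smoothed form of the exponent in the stationary density of the Brownian relay system without barriers. We also use the standard method of occupation measures and test functions (see e.g.\ \cite{CRT}). Lemma \ref{tail} is a random walk counterpart of the tail behavior of the maximum of Brownian motion with parabolic drift, whose law is known \cite{Gr,JLM}. The contribution here is the lower bound over all rules and the proof that a linear switching function attains it, including the factor before the exponential. We know of no earlier result of this kind, even for Brownian input.

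Section \ref{Asymptotics} has four subsections. Section \ref{Prelim} reduces $J$ to averages along an embedded sequence, and Section \ref{Bounded} treats bounded $R$. Section \ref{Large} gives bounds that match on the logarithmic scale, and Section \ref{Exact} sharpens them. Section \ref{Solution} answers the two questions. Section \ref{Example} returns to the example of linear costs from \cite{A2}.

\section{Long-run characteristics of the controlled system and their asymptotics}\label{Asymptotics}

The letters $C$ and $\kappa$ denote positive constants that do not depend on $L$ and may change from line to line. Inequalities are asserted for all sufficiently large $L$.

\subsection{Preliminaries}\label{Prelim}
Let $X_n$ be the level at the start of the $n$th normal service, and $\mathcal F_n$ the history at that moment, including $\delta_n$. Let $Y_n+1$ be the number of arrivals during this service. Then
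\begin{equation}\label{rec}
\begin{gathered}
X_{n+1}=X_n+Y_n+D_n-U_n,\\
D_n=(1-X_n-Y_n)^+,\qquad U_n=(X_n+Y_n-L)^+ .
\end{gathered}
\end{equation}
We call $D_n$ and $U_n$ the \textit{pushes}. Given the pushes, the service is followed by an idle time of mean $D_n$ and by $B_2$-services of total mean duration $U_n\rho_2/(1-\rho_2)$.

Given $\mathcal F_n$ with $\delta_n=\delta$, the variable $Y_n$ has the cumulant function
\begin{equation}\label{cum}
k_\delta(\theta)=\log\E\exp\{(1+\delta)\xi(\e^\theta-1)\}-\theta
=\delta\theta+\tfrac12\sigma^2(\delta)\theta^2+O(|\theta|^3).
\end{equation}
Here $\sigma^2(\delta)=(1+\delta)+(1+\delta)^2(\sigma^2-1)$ is increasing, and $\sigma^2(0)=\sigma^2$. The expansion holds for small $\theta$, uniformly in $|\delta|\le\frac12$, and may be differentiated twice. In particular, $|Y_n|$ has a uniformly bounded conditional exponential moment.

For a fixed $L$ and a fixed rule, take a free ultrafilter along which the upper limit defining $J$ is attained. For a sequence with $\sup_n\E|Z_n|<\infty$, let $\av Z$ be the limit of $n^{-1}\sum_{k<n}\E Z_k$ along this ultrafilter. This average is linear, positive and shift invariant. Hence the increments of any bounded sequence have average zero. We refer to the use of this fact as \textit{testing} with that sequence.

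Testing with $X_n$ gives $\av\delta=\av U-\av D$, and therefore
$$J=\frac{L(j_1\av D+j_3\av U)+\av{(1+\delta)c(X/L)}}{1+\av U/(1-\rho_2)} .$$
Put $g=c-c(1)$ and
$$\mathcal E=L(j_1\av D+j_3\av U)+\av{(1+\delta)g(X/L)} .$$
Since $\av U\le\frac32$, if either $J$ or $\mathcal E$ is bounded in $L$, then
\begin{equation}\label{excess}
\av{U+D}=O(1/L),\qquad J-c(1)=(1+O(1/L))\,\mathcal E .
\end{equation}
Finally, write $\sat t=\max\{-1,\min\{1,t\}\}$.

\subsection{The case of bounded $R$}\label{Bounded}
Put $y_n=X_n/L$ and $\zeta_n=L\delta_n$, so that $|\zeta_{n+1}-\zeta_n|\le R/L^2$. Testing with $(X_n-L/2)^2$ and with $X_n\sat\zeta_n$ gives, respectively,
\begin{equation}\label{apriori}
(L-1)\av{U+D}\le\av{|\zeta|}+C,\qquad \av{|\zeta|}\le1+L\av{U+D}+R .
\end{equation}

\begin{lem}\label{gen}
Let $R$ and $L\av{U+D}$ be bounded, and let $h(y,\zeta)$ be a $C^2$ function with compact support in $[0,1]\times\mathbb R$. Then
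$$\Bigl\langle\frac{\sigma^2}2h_{yy}+\zeta h_y+L^2(\zeta_{n+1}-\zeta_n)h_\zeta\Bigr\rangle
+L\av{h_y(0,\zeta)D-h_y(1,\zeta)U}\to0 .$$
\end{lem}

\begin{proof}
Extend $h$ to a compactly supported $C^2$ function on the plane and test with $L^2h(y_n,\zeta_n)$. Split each increment into the step $Y_n/L$, the push, and the change of $\zeta_n$. By Taylor's formula and \eqref{cum}, the first and third parts give the first average up to $o(1)$. The push gives the second average up to $O(\av{D+U^2})$. This error vanishes because $\av{U^2}^2\le\av U\av{U^3}\to0$.
\end{proof}

Let $h(\cdot,\zeta)$ now be the solution of
\begin{equation}\label{poisson}
\frac{\sigma^2}2h_{yy}+\zeta h_y+c=F(\zeta),\qquad h(0,\zeta)=0,\quad h_y(0,\zeta)=-j_1 .
\end{equation}
It is $C^2$ in $(y,\zeta)$. Multiplying \eqref{poisson} by $f_\zeta$ and integrating, we find $h_y(1,\zeta)=j_3$.

\begin{prop}\label{small}
For the fixed load $1+\zeta/L$ we have $J\to F(\zeta)$. If $R\to0$, then $J^*\to J_0$.
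\end{prop}

\begin{proof}
Let $R\to0$ and consider rules with bounded $J$. By \eqref{apriori} these include the fixed loads $1+\zeta/L$. All such rules satisfy $\av{|\zeta|}\le C$, and hence
$$J=\av{c(y)+Lj_1D+Lj_3U}+o(1).$$
Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-K,K]$. Lemma \ref{gen} for $\chi(\zeta)h(y,\zeta)$ gives
$$\av{\chi(\zeta)[c(y)+Lj_1D+Lj_3U]}=\av{\chi(\zeta)F(\zeta)}+o(1).$$
For a fixed load, this is the first assertion. In general it yields $\liminf J\ge J_0(1-C/K)$, and $K$ is arbitrary.
\end{proof}

\begin{rem}\label{remF}
For $\zeta\ge0$, \eqref{F} is the functional in Propositions 2.4 and 2.7 of \cite{A2}. For $\zeta<0$ its damage term differs from the one printed in Proposition 2.10 there, which diverges as $\zeta\to0$. We do not use that formula.
\end{rem}

\begin{prop}\label{strict}
If $\liminf R>0$, then $\limsup J^*<J_0$.
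\end{prop}

\begin{proof}
Since $F(\zeta)\to\infty$ as $|\zeta|\to\infty$, there is a minimizer $\zeta_*$. Put $\psi=-h_y(\cdot,\zeta_*)$ and use the rule
$$\zeta_n=\zeta_*+\eps\eta_n,\qquad\eta_0=0,\qquad\eta_{n+1}=\eta_n+L^{-2}(\psi(y_n)-\eta_n).$$
We have $|\eta_n|\le\max|\psi|$, so the rule is admissible for a small fixed $\eps>0$. By \eqref{apriori}, Lemma \ref{gen} applies to every $C^2$ function of $(y,\eta)$. The functions $h(y,\zeta_*)$ and $\eta^2$ give
$$J=J_0-\eps\av{\eta\psi(y)}+o(1)=J_0-\eps\av{\eta^2}+o(1).$$

Suppose that $\av{\eta^2}\to0$ along a subsequence. As $\psi(0)=j_1>0$, there is a smooth $\varphi$ with support in $(0,1)$ such that $I=\int_0^1\varphi\psi f_{\zeta_*}\,dy>0$. Lemma \ref{gen} for $\eta\varphi(y)$ gives $\av{\varphi\psi}\to0$. On the other hand, the equation $\frac{\sigma^2}2\tilde h''+\zeta_*\tilde h'+\varphi\psi=I$ has a solution with $\tilde h'(0)=\tilde h'(1)=0$. Lemma \ref{gen} for $\tilde h$ gives $\av{\varphi\psi}=I+\eps\av{\eta\tilde h'}+o(1)\to I$, a contradiction.
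\end{proof}

\subsection{The case $R\to\infty$}\label{Large}
Choose an integer \textit{horizon} $N$ and a real \textit{target} $m$. Define
\begin{equation}\label{scales}
a=Nr,\qquad\ell=Na,\qquad\Lambda=\frac{a\ell}{\sigma^2}=\frac{Na^2}{\sigma^2},
\end{equation}
and, for any admissible rule,
$$x_n=\frac{X_n-m}{\ell},\qquad v_n=\frac{\delta_n}{a},\qquad s_n=x_n+v_n,\qquad u_n=\frac{\delta_n-\delta_{n+1}}{r}.$$
Then $|u_n|\le1$, $v_{n+1}=v_n-u_n/N$ and $-b_-\le x_n\le b_+$, where $b_+=(L-m)/\ell$ and $b_-=(m-1)/\ell$. The variable $s_n$ compares the forecast $X_n+N\delta_n$ with the target. In this subsection we assume that
\begin{equation}\label{regime}
a\to0,\qquad\Lambda\to\infty,\qquad b_+\to\tfrac32,\qquad\liminf b_-\ge\tfrac32 .
\end{equation}

\begin{lem}\label{lower}
For every admissible rule and all $t\in[0,1]$,
\begin{align}
\av U&\ge a\,\av{(s-b_+-\tfrac12)^+},\label{low1}\\
\av U&\ge a\exp\bigl\{-\tfrac12(2-t)^2\Lambda-C\sqrt\Lambda-Ca\Lambda\bigr\}\,\av{\ind\{s\ge b_+-\tfrac32+t\}}.\label{low2}
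\end{align}
If $b_-$ is bounded, the same holds with $(U,s,b_+)$ replaced by $(D,-s,b_-)$.
\end{lem}

\begin{proof}
All sums below are over $n\le k<n+N$. Put $M=\sum(Y_k-\delta_k)$. Since $\delta_k\ge\delta_n-(k-n)r$, relation \eqref{rec} gives
\begin{equation}\label{path}
\ell^{-1}\sum U_k\ge s_n-b_+-\tfrac12+M/\ell .
\end{equation}
Taking conditional expectations, then positive parts, and then averages, we get \eqref{low1}.

Now condition on $\mathcal F_n$, with $s_n\ge b_+-\frac32+t$. Then $v_n\ge-\frac32$, so $\delta_k\ge-Ca$ for the $N$ services considered. Let $\mu=2-t+C_1(\Lambda^{-1/2}+a)$, and change the measure by the density $\e^Z$, where
$$Z=\sum\bigl(\theta_kY_k-k_{\delta_k}(\theta_k)\bigr),\qquad\theta_k=\mu a/\sigma^2(\delta_k).$$
Under the new measure, $Y_k-\delta_k$ has conditional mean $\mu a+O(a^2)$ and bounded conditional variance. Each term of $Z$ has conditional mean at most $\mu^2a^2/(2\sigma^2)+O(a^3)$ and conditional variance $O(a^2)$. Note that $\sqrt N/\ell=1/(\sigma\sqrt\Lambda)$. If $C_1$ is large, Chebyshev's inequality for martingales shows that the event
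$$M/\ell\ge2-t+\Lambda^{-1/2},\qquad Z\le\tfrac12(2-t)^2\Lambda+C\sqrt\Lambda+Ca\Lambda$$
has new probability at least $\frac12$. Its original probability is then at least $\frac12\exp\{-\frac12(2-t)^2\Lambda-C\sqrt\Lambda-Ca\Lambda\}$. On this event $\sum U_k\ge\ell\Lambda^{-1/2}$ by \eqref{path}. Averaging and enlarging $C$ proves \eqref{low2}.

For $D$ we use the mirror image of \eqref{path}. If $-s_n\ge b_-+1$, it gives $\E[\sum D_k\mid\mathcal F_n]\ge\ell/2$, which is more than required. Otherwise $v_n\ge-C$, and the same change of measure applies with $-\theta_k$.
\end{proof}

The \textit{relay rule} with horizon $N$ and target $m$ is defined by $\delta_0=0$ and
\begin{equation}\label{relay}
\delta_{n+1}=\delta_n-r\sgn(X_n+N\delta_n-m),\quad\text{truncated to }[-\tfrac54a,\tfrac54a],
\end{equation}
where $\sgn0=1$. To study it, fix $0<\eps<\frac1{10}$. Let $\phi(t)=t^2/(2\eps)$ for $|t|\le\eps$ and $\phi(t)=|t|-\eps/2$ otherwise, and put
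$$G(x,v)=\phi(x+(1-\eps)v)+\tfrac12(1-\eps)v^2 .$$
This function is even, and
\begin{equation}\label{Gbounds}
G\ge x-\tfrac12+\tfrac12(1-\eps)(1+v)^2,\qquad G\ge\kappa\min\{x^2,|x|\}.
\end{equation}
The first bound follows from $\phi(t)\ge t-\eps/2$. The second holds because $|v|$ or $|x+(1-\eps)v|$ is at least $|x|/2$. Here and in the next lemma, constants may depend on $\eps$.

\begin{lem}\label{upper}
Under the relay rule,
$$\av{\exp\{(2-10\eps)\Lambda G(x,v)\}}\le C\e^{Ca\Lambda},\qquad\av{U+D}\le a\,\e^{-(2-o(1))\Lambda}.$$
\end{lem}

\begin{proof}
Put $p=G_x=\sat(s/\eps-v)$ and $q=p+v$. Then $G_v=(1-\eps)q$ and $|q|\le\frac94$. We first show that
\begin{equation}\label{ham}
\mathcal H:=pv-uG_v+(1-5\eps)p^2=pq-(1-\eps)uq-5\eps p^2\le-\kappa(p^2+v^2).
\end{equation}
By symmetry we may take $s\ge0$, so that $0\le u\le1$. If $v<-1$, then $p=1$ and $q<0$, whence $\mathcal H\le-5\eps$. If $v\ge-1$, then $u=1$ and $q\ge0$, whence
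$$\mathcal H\le-(1-\eps-|p|)q-5\eps p^2 .$$
For $|p|\le\frac34$ this is at most $-q/8-5\eps p^2$. For $|p|>\frac34$ it is at most $\frac94\eps-\frac{45}{16}\eps<0$. As $p$ and $v$ are bounded, \eqref{ham} follows.

Let $\vartheta=2-10\eps$, $W=\e^{\vartheta\Lambda G}$ and $\omega=\Lambda^{-1}+a$. Let $Z$ be the increment of $\vartheta\Lambda G$ from $(x_n,v_n)$ to $(x_n+Y_n/\ell,v_{n+1})$, that is, before the push. The gradient of $G$ is bounded and Lipschitz on $|v|\le\frac54$. Hence $|Z|\le Ca(1+|Y_n|)$ and
$$Z=\vartheta\sigma^{-2}(apY_n-a^2u_nG_v)+O\bigl(a^2(1+Y_n^2)/\Lambda\bigr).$$
By \eqref{cum} and \eqref{ham},
$$\E[\e^Z-1\mid\mathcal F_n]=\vartheta\sigma^{-2}a^2\mathcal H+O(a^2\omega)\le a^2[C\omega-\kappa(p^2+v^2)].$$
The right-hand side is at most $-a^2\omega$ unless $p^2+v^2\le C\omega$. In that case $|p|<1$, so $G\le C\omega$ and $W\le C\e^{Ca\Lambda}$. Thus the expected increment of $W$ before the push is at most $-a^2\omega W+Ca^2\omega\e^{Ca\Lambda}$.

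For $x\ge b_+$ and $|v|\le\frac54$ we have $p=1$, and $G\ge1-o(1)$ by \eqref{Gbounds}. The mirror statement holds for $x\le-b_-$. The push therefore lowers $W$ by at least $\kappa a(U_n+D_n)\e^{(\vartheta-o(1))\Lambda}$. Testing with $W$ gives
$$a^2\omega\av W+\kappa a\,\e^{(\vartheta-o(1))\Lambda}\av{U+D}\le Ca^2\omega\,\e^{Ca\Lambda}.$$
Both assertions follow, since the rule does not depend on $\eps$.
\end{proof}

For constant water costs we take
\begin{equation}\label{choice}
N=\bigl\lceil\sqrt{L/(3r)}\,\bigr\rceil,\qquad m=\frac L2-\frac{\beta\sigma^2}{a},\qquad\beta=\frac14\log\frac{j_3}{j_1}.
\end{equation}
If $R\to\infty$ and $rL\to0$, then \eqref{regime} holds, $b_++b_-\le3$, and
\begin{equation}\label{values}
La\sim\sqrt{R/3},\qquad\Lambda=\sigma^{-2}\sqrt{R/27}+o(1),\qquad\Lambda(b_\pm-\tfrac32)\to\pm\beta .
\end{equation}

\begin{cor}\label{logcor}
Let $R\to\infty$ and $rL\to0$, and choose $N,m$ by \eqref{choice}. Every admissible rule satisfies $L\av{U+D}\ge\e^{-(2+o(1))\Lambda}$. The relay rule satisfies $L\av{U+D}\le\e^{-(2-o(1))\Lambda}$.
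\end{cor}

\begin{proof}
Since $b_++b_-\le3$, always $s\ge b_+-\frac32$ or $-s\ge b_--\frac32$. Apply Lemma \ref{lower} with $t=0$ and Lemma \ref{upper}, noting that $La\sim3\sigma^2\Lambda$.
\end{proof}

\subsection{The case $R\to\infty$, $rL^2\to0$}\label{Exact}
We keep the choice \eqref{choice}. The condition $rL^2\to0$ means that $a\Lambda\to0$. We compare an arbitrary rule with the one that lowers the load at full speed from now on.

For $v\le1/(2a)$, let $Y^{(0)},Y^{(1)},\ldots$ be independent, where $Y^{(i)}$ has the law \eqref{cum} with $\delta=\delta^{(i)}=\max\{a(v-i/N),-\frac12\}$. Put $\Sigma_k=\sum_{i<k}Y^{(i)}$ and
$$\Psi(d,v)=\Prob\Bigl\{\sup_{k\ge0}\Sigma_k>\ell d\Bigr\}.$$
This probability is non-decreasing in $v$. For an integer $X\le L$ and $x=(X-m)/\ell$, let
\begin{equation}\label{Hdef}
H(x,v)=\E\Bigl(X-L+\sup_{k\ge0}\Sigma_k\Bigr)^+=\ell\int_{b_+-x}^\infty\Psi(t,v)\,dt .
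\end{equation}
It is finite because the increments eventually have mean $-\frac12$.

\begin{lem}\label{identity}
The function $H$ is non-decreasing and convex in $v$. Let $\Pi=\ell^{-1}\e^{2\Lambda+2\beta}\partial_vH$, with the right derivative. Let $P_n^+$ be the mean value of $\Pi(x_{n+1},\cdot)$ on $[v_n-1/N,v_{n+1}]$, or its value there if this interval is a point. Then every admissible rule satisfies
$$\av U=a\e^{-2\Lambda-2\beta}\av{(1-u)P^+}+E_+,\qquad0\le E_+\le\av{D\,\Psi((L-1)/\ell,v)} .$$
\end{lem}

\begin{proof}
By monotone convergence, it suffices to prove convexity with the supremum restricted to finitely many $k$. Let $f$ be the maximum of $0$ and these numbers $X-L+\Sigma_k$. Let $\Delta_j$ denote the increment when $Y^{(j)}$ is increased by $1$. Then $\Delta_jf$ is the indicator that the maximum is attained at some $k>j$. Increasing $Y^{(i)}$ with $i\le j$ preserves this event, so $\Delta_i\Delta_jf\ge0$.

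Given the variables $\xi_i$, the $Y^{(i)}+1$ are independent Poisson variables with means $(1+\delta^{(i)})\xi_i$. The first and second partial derivatives of $\E f$ in the loads are therefore $\E[\xi_j\Delta_jf]\ge0$ and $\E[\xi_i\xi_j\Delta_i\Delta_jf]\ge0$. Each load is a non-decreasing convex function of $v$, and hence so is $\E f$.

Conditioning on the first step in \eqref{Hdef} gives
$$H(x_n,v_n)=\E\bigl[U_n+H(x_{n+1}-D_n/\ell,\,v_n-1/N)\mid\mathcal F_n\bigr].$$
Testing with $H(x_n,v_n)$, we obtain
$$\av U=\av{H(x_{n+1},v_{n+1})-H(x_{n+1}-D_n/\ell,\,v_n-1/N)} .$$
The second arguments differ by $(1-u_n)/N$, and this difference gives the main term. The first arguments differ only when $D_n=1$ and $X_{n+1}=1$. By \eqref{Hdef}, that difference contributes a term $E_+$ with the stated bounds.
\end{proof}

\begin{lem}\label{tail}
(i) Uniformly for $|v|\le2$, $d\ge0$ and $T\in[0,3]$ with $T-v\ge\frac12$,
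$$\Psi(d,v)\le C\exp\{-2\Lambda(T-v)(d-T^2/2)\}.$$

(ii) If $\sqrt\Lambda\,v\to w$ and $\Lambda(\frac32+v-d)\to z$, then $\e^{2\Lambda}\Psi(d,v)\to3^{-1/2}\e^{2z+2w^2/3}$.
\end{lem}

\begin{proof}
Tilt all the $Y^{(i)}$ exponentially with $\theta=2a(T-v)/\sigma^2$, so that $\theta\ell=2\Lambda(T-v)$. Let $\tau$ be the first $k$ with $\Sigma_k>\ell d$, and let $\Gamma_k=\sum_{i<k}k_{\delta^{(i)}}(\theta)$. With $\widetilde\E$ denoting the tilted expectation,
\begin{equation}\label{wald}
\Psi(d,v)=\widetilde\E\bigl[\exp\{-\theta\Sigma_\tau+\Gamma_\tau\};\ \tau<\infty\bigr].
\end{equation}
For $i\le4N$, \eqref{cum} gives $k_{\delta^{(i)}}(\theta)=\theta a(T-i/N)+O(a^3)$. Since $Na^3=\sigma^2a\Lambda\to0$, we have, uniformly in $k\le4N$,
\begin{equation}\label{Gamma}
\Gamma_k=\Lambda(T-v)\bigl[T^2-(k/N-T)^2\bigr]+o(1).
\end{equation}
The term with $i=4N$ is negative. So are all later terms, because $k_\delta(\theta)$ increases with $\delta$. Thus $\Gamma_k\le\Lambda(T-v)T^2+o(1)$ for all $k$, which proves (i).

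For (ii) take $T=1$. Then
$$2\Lambda(1-v)(d-\tfrac12)=2\Lambda-2w^2-2z+o(1).$$
Under the tilted law, for $t=k/N\le2$,
$$\Sigma_k/\ell=(2-v)t-t^2/2+O(a)+\Lambda^{-1/2}B_L(t),$$
where $B_L$ converges to a standard Brownian motion $B$ by the functional central limit theorem. The function $2t-t^2/2$ increases on $[0,2]$ and crosses $\frac32$ at $t=1$ with slope $1$. Also $d=\frac32+v+O(1/\Lambda)$ and $a\sqrt\Lambda\to0$. Hence $\sqrt\Lambda(\tau/N-1)$ converges in law to $2w-B(1)$.

The largest of the first $2N$ increments is $O(\log N)$ in probability, and $a\log N=a\log(\sigma^2\Lambda/a^2)\to0$. So $\theta(\Sigma_\tau-\ell d)\to0$ in probability. Bounded convergence in \eqref{wald}, with \eqref{Gamma}, now gives
$$\e^{2\Lambda}\Psi(d,v)\to\e^{2w^2+2z}\,\E\e^{-(2w-B(1))^2}=3^{-1/2}\e^{2z+2w^2/3}.\qedhere$$
\end{proof}

\begin{cor}\label{Picor}
If $\sqrt\Lambda\,x\to w$ and $\Lambda(x+v)\to z$, then $\Pi(x,v)\to3^{-1/2}\e^{2z+2w^2/3}$.
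\end{cor}

\begin{proof}
Substitute $t=b_+-x+t'/\Lambda$ in \eqref{Hdef}, and apply \eqref{values} and Lemma \ref{tail}(ii). Part (i) with $T=1$ provides an integrable majorant. We get
$$\Lambda\ell^{-1}\e^{2\Lambda+2\beta}H(x,v)\to\tfrac12\,3^{-1/2}\e^{2z+2w^2/3}.$$
For fixed $x$ the left-hand side is convex in $\Lambda(x+v)$. When convex functions converge to a differentiable limit, their one-sided derivatives converge locally uniformly. This gives the claim.
\end{proof}

The last three statements have mirror images, in which
$$(Y,x,v,u,U,D,b_+,\beta)\quad\text{is replaced by}\quad(-Y,-x,-v,-u,D,U,b_-,-\beta)$$
and the load is raised at full speed. The proofs are the same, since reflecting all the $Y^{(i)}$ does not change the sign of second differences. Denote the resulting quantities by $P_n^-$ and $E_-$. As $j_3\e^{-2\beta}=j_1\e^{2\beta}=\sqrt{j_1j_3}$, every admissible rule satisfies
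\begin{equation}\label{key}
j_1\av D+j_3\av U=\sqrt{j_1j_3}\,a\e^{-2\Lambda}\av Q+j_3E_++j_1E_-,
\end{equation}
where $Q_n=(1-u_n)P_n^++(1+u_n)P_n^-$.

Put $w_n=\sqrt\Lambda\,x_n$ and $z_n=\Lambda s_n$. The points at which $P_n^\pm$ is evaluated differ from $(w_n,z_n)$, in these coordinates, by $O(a(1+|Y_n|))$. Therefore, uniformly for bounded $(w_n,z_n)$ and $|Y_n|\le a^{-1/2}$,
\begin{equation}\label{Plimit}
P_n^\pm=3^{-1/2}\exp\{\pm2z_n+2w_n^2/3\}+o(1).
\end{equation}
Let $\mu_L$ be the probability measure defined by $\int\varphi\,d\mu_L=\av{\varphi(w,z,u)}$ for continuous $\varphi$. The next lemma applies to every rule whose damage is of the optimal order.

\begin{lem}\label{limit}
Suppose that $\av{U+D}\le Ca\e^{-2\Lambda}$. Then the measures $\mu_L$ are tight. Under any limit point, $w$ is normal with mean $0$ and variance $\frac12$, and
\begin{equation}\label{cond}
\E\bigl[(1-u)\min\{\e^{2z},1\}+(1+u)\min\{\e^{-2z},1\}\mid w\bigr]=1 .
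\end{equation}
\end{lem}

\begin{proof}
\textit{Step 1: first bounds.} Apply Lemma \ref{lower} on both sides, with $t$ a large multiple of $\Lambda^{-1/2}$ in \eqref{low2}. Use \eqref{low1} for $(|s|-3)^+$. For some constant $C_2$ this gives
\begin{equation}\label{ssmall}
\av{|s|\,\ind\{\sqrt\Lambda|s|>C_2\}}\le C\e^{-\sqrt\Lambda}.
\end{equation}
Before the push, the increment of $w_n$ is $Y_n/(\sigma\sqrt N)$. Its conditional mean is $(\sqrt\Lambda s_n-w_n)/N$, and its conditional second moment is $(1+O(|\delta_n|))/N$. Pushes decrease $w^2$, and $|w|\le C\sqrt\Lambda$. Testing with $Nw^2$ therefore gives
$$\av{w^2}\le C+\av{|w|\sqrt\Lambda|s|}\le C+C_2\av{|w|}.$$
So $\av{w^2}\le C$. With \eqref{ssmall}, this implies $\av{|v|}\le\av{|s|}+\av{|x|}\to0$.

\textit{Step 2: the equation for $z$.} Before the push, the increment of $z_n$ is $a\sigma^{-2}(Y_n-au_n)$, and that of $w_n$ is $a\sigma^{-2}\Lambda^{-1/2}Y_n$. Let $\varphi(w,z)$ have bounded derivatives of orders one to three. Testing with $\sigma^2a^{-2}\varphi$ and using Taylor's formula, we get
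\begin{equation}\label{fast}
\av{\tfrac12\varphi_{zz}-u\varphi_z}=O\bigl(\av{|v|}+\Lambda^{-1/2}+a+\av{U+D}/a\bigr)\to0 .
\end{equation}

\textit{Step 3: tightness.} By \eqref{key}, $\av Q\le C$. Fix $K>0$. Since $\Pi$ is non-decreasing in $v$, Corollary \ref{Picor} shows that $P_n^+\ge\frac12\e^{2K}$ whenever $z_n>K$, $|Y_n|\le a^{-1/2}$ and $w_n$ lies in a given bounded set. The mirror statement holds for $P_n^-$. As $\av{w^2}\le C$, it follows that
$$\limsup\av{|u-\sgn z|\,\ind\{|z|>K\}}\le C\e^{-2K}.$$
In \eqref{fast} take $\varphi=\varphi(z)$ with $\varphi'$ odd, $\varphi'=0$ on $[0,K]$, $\varphi'=1$ on $[2K,\infty)$ and $0\le\varphi''\le2/K$. We obtain
$$\limsup\av{\ind\{|z|\ge2K\}}\le1/K+C\e^{-2K}.$$
Hence the $\mu_L$ are tight.

\textit{Step 4: the limit.} Since $\sqrt\Lambda s=z/\sqrt\Lambda$, tightness and \eqref{ssmall} give $\av{\sqrt\Lambda|s|}\to0$. For smooth compactly supported $f$, testing with $Nf(w)$ now yields $\av{\frac12f''(w)-wf'(w)}\to0$. Indeed, the pushes contribute $O(\sqrt\Lambda\,\e^{-2\Lambda})$ and the Taylor remainder is $O(N^{-1/2})$. The limiting relation characterizes the stated normal law.

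Let $\psi(0)=0$ and $\psi'(z)=(\e^{-2|z|}-1)\sgn z$, so that $\psi''(z)=-2\e^{-2|z|}$. By \eqref{fast}, every limit point satisfies
$$\E\bigl[f(w)(\tfrac12\psi''(z)-u\psi'(z))\bigr]=0 .$$
To see this, approximate $\psi$ by smooth compactly supported functions whose first two derivatives converge pointwise and boundedly. Finally, direct substitution shows that, for all $z$ and $u$,
$$(1-u)\min\{\e^{2z},1\}+(1+u)\min\{\e^{-2z},1\}+\tfrac12\psi''(z)-u\psi'(z)=1 .$$
This proves \eqref{cond}.
\end{proof}

\begin{prop}\label{sharp}
Let $R\to\infty$ and $rL^2\to0$, and choose $N,m$ by \eqref{choice}. Every sequence of admissible rules satisfies
$$\liminf\frac{j_1\av D+j_3\av U}{\sqrt{j_1j_3}\,a\e^{-2\Lambda}}\ge1 .$$
For the relay rule the ratio tends to $1$.
\end{prop}

\begin{proof}
For the lower bound we may pass to a subsequence along which the ratio is bounded and $\mu_L$ converges. Under the limit measure put
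$$Q_\infty=3^{-1/2}\e^{2w^2/3}\bigl[(1-u)\e^{2z}+(1+u)\e^{-2z}\bigr].$$
By \eqref{Plimit} and tightness, $\av{\min\{Q,K\}}\to\E\min\{Q_\infty,K\}$ for every $K$. Lemma \ref{limit} then gives
\begin{equation}\label{fatou}
\liminf\av Q\ge\E Q_\infty\ge3^{-1/2}\,\E\e^{2w^2/3}=1 .
\end{equation}
With \eqref{key}, this is the lower bound.

Now consider the relay rule, for which $|v_n|\le\frac54$. Lemma \ref{tail}(i) with $T=2$ gives $\Psi((L-1)/\ell,v_n)\le\e^{-\Lambda}$. By Lemma \ref{upper}, $E_+=o(a\e^{-2\Lambda})$, and the same holds for $E_-$.

Next we bound $Q$. By convexity, $\partial_vH(x,v)\le\Lambda H(x,v+1/\Lambda)$. Together with \eqref{Hdef} and Lemma \ref{tail}(i), this gives
\begin{equation}\label{Pbound}
P_n^+\le C\e^{Ca|Y_n|}\e^{\Lambda A},\qquad A=2-2(T-v_n)\bigl(\tfrac32-x_n-\tfrac12T^2\bigr),
\end{equation}
for any $T\in[0,3]$ with $T-v_n\ge\frac7{12}$. Take $\eps=10^{-3}$ in the definition of $G$. If $u_n\ne1$, one of the following two cases occurs; we omit the index $n$.

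(a) $s<0$. With $T=1+2v/3$,
$$A\le2-2\bigl(1-\tfrac v3\bigr)\bigl(1+\tfrac v3-\tfrac29v^2\bigr)=\tfrac23v^2-\tfrac4{27}v^3\le\tfrac{23}{27}v^2\le1.96\,G .$$

(b) $s\ge0$ and $v<-\frac54+1/N$. With $T=0$ we have $A\le2(x-\frac12)+C/\Lambda$, because $x\le\frac32+C/\Lambda$. By \eqref{Gbounds}, $G\ge x-\frac12+\frac1{40}\ge\frac{42}{41}(x-\frac12)$. Hence $A\le1.96\,G+C/\Lambda$.

The mirror argument applies to $P_n^-$, so
$$Q_n\le C\e^{Ca|Y_n|}\e^{1.96\Lambda G(x_n,v_n)} .$$
Lemma \ref{upper} gives $\av{\e^{1.99\Lambda G}}\le C$, and therefore $\av{Q^{1.01}}\le C$. By \eqref{key}, the hypothesis of Lemma \ref{limit} holds. By uniform integrability, $\av Q\to\E Q_\infty$ along any subsequence on which $\mu_L$ converges.

Finally, $u_nz_n=|z_n|$ whenever $|v_n|\le1$, and $\av{|v|}\to0$. So $uz=|z|$ almost surely in the limit. The bracket in $Q_\infty$ then equals the integrand in \eqref{cond}, and $\E Q_\infty=1$.
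\end{proof}

\section{Solution of the control problem}\label{Solution}

By Proposition \ref{small}, $J^*$ is bounded. Hence \eqref{excess} gives
\begin{equation}\label{reduce}
J^*-c(1)=(1+O(1/L))\inf\mathcal E,
\end{equation}
where the infimum is over admissible rules. We begin with the second question of the introduction.

\begin{thm}\label{constant}
Let the water cost be constant and let $R\to\infty$.

(1) If $rL\to0$, then $\log(J^*-c(1))\sim-2\sigma^{-2}\sqrt{R/27}$.

(2) If $rL^2\to0$, then
$$J^*-c(1)\sim\sqrt{\frac{j_1j_2\rho_2R}{3(1-\rho_2)}}\;\exp\Bigl\{-\frac2{\sigma^2}\sqrt{\frac R{27}}\Bigr\}.$$

In each case the same relation holds for the expenses of the relay rule \eqref{relay} with the parameters \eqref{choice}.
\end{thm}

\begin{proof}
Here $\mathcal E=L(j_1\av D+j_3\av U)$. Combine \eqref{excess}, \eqref{values} and \eqref{reduce} with Corollary \ref{logcor} for (1), and with Proposition \ref{sharp} for (2).
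\end{proof}

The answer depends on $B_2$ only through its mean, and on $\xi$ only through its first two moments. The insensitivity found in \cite{A1} for fixed loads thus persists, although the damage is now a rare event.

When the cost strictly decreases near the upper level, the target should be placed close to that level.

\begin{thm}\label{power}
Suppose that $c(1-y)-c(1)\sim\gamma y^\alpha$ as $y\downarrow0$, where $\alpha,\gamma>0$. If $R\to\infty$ and $r\log L\to0$, then
$$J^*-c(1)\sim\gamma\Bigl(\frac{3(1+\alpha)^2\sigma^4\log^2R}{32\,R}\Bigr)^{\alpha/3}.$$
The same holds for the infimum over relay rules.
\end{thm}

\begin{proof}
For a fixed $\nu>0$ choose
\begin{equation}\label{choice2}
N=\bigl\lceil(\nu\sigma^2r^{-2}\log R)^{1/3}\bigr\rceil,\qquad m=L-\tfrac32\ell .
\end{equation}
Then $\Lambda\sim\nu\log R$, $a^3=\sigma^2r\Lambda\to0$, and
$$\ell/L=(\sigma^4\Lambda^2/R)^{1/3}=R^{-1/3+o(1)},\qquad La=R^{1/3+o(1)} .$$
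Thus \eqref{regime} holds, with $b_+=\frac32$ and $b_-\to\infty$. Put $\nu_0=(1+\alpha)/6$. The expression in the theorem is asymptotic to $\gamma(3\ell/(2L))^\alpha$ evaluated at $\nu=\nu_0$.

\textit{Upper bound.} Let $\nu>\nu_0$ and use the relay rule. By Lemma \ref{upper},
$$L\av{U+D}\le R^{1/3-2\nu+o(1)}=o\bigl((\ell/L)^\alpha\bigr).$$
The same lemma and \eqref{Gbounds} give $\av{\ind\{|x|>t\}}\le\exp\{o(\Lambda)-\kappa\Lambda\min(t^2,t)\}$, uniformly in $t>0$. So all moments of $|x|$ tend to zero. We have $1-X/L=(\frac32-x)\ell/L$, $g(1-y)\le Cy^\alpha$ and $|\delta|\le\frac54a$. It follows that $\mathcal E\sim\gamma(3\ell/(2L))^\alpha$. Now let $\nu\downarrow\nu_0$.

\textit{Lower bound.} Let $\nu<\nu_0$. In view of the upper bound, it is enough to consider rules with $\mathcal E\le R^{-\alpha/3+o(1)}$. For such rules $\av{U+D}/a\le R^{-2\nu_0+o(1)}$. Then \eqref{low2} with $t=0$ gives $\av{\ind\{s\ge0\}}\to0$.

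We deduce that $\av{x^+}\to0$. Fix $\eps\in(0,1)$, and put $n'=\lceil\eps N\rceil$ and $\eps'=n'/N$. With sums over $n\le k<n+n'$, relations \eqref{ramp} and \eqref{rec} give
$$x_{n+n'}\le(1-\eps')x_n+\eps's_n+\tfrac12\eps'^2+V_n,\qquad
\ell V_n=\Bigl|\sum(Y_k-\delta_k)\Bigr|+\sum D_k .$$
Here $\av V\le C\Lambda^{-1/2}+\av D/a\to0$. Since $x\le\frac32$,
$$x_{n+n'}^+\le(1-\eps')x_n^++\tfrac32\ind\{s_n\ge0\}+\tfrac12\eps'^2+V_n .$$
Averaging gives $\limsup\av{x^+}\le\eps/2$, and $\eps$ is arbitrary.

Finally, $g$ is non-increasing and $\av\delta\to0$. For each $\eps\in(0,1)$, therefore,
\begin{align*}
\mathcal E&\ge g\bigl(1-(\tfrac32-\eps)\ell/L\bigr)\bigl[1+\av\delta-\tfrac32\av{\ind\{x>\eps\}}\bigr]\\
&=(1+o(1))\,\gamma\bigl((\tfrac32-\eps)\ell/L\bigr)^\alpha .
\end{align*}
Let $\eps\downarrow0$ and $\nu\uparrow\nu_0$, and use \eqref{reduce}.
\end{proof}

We can now answer the first question.

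\begin{thm}\label{threshold}
Let $c$ be any positive, continuous, non-increasing water cost. Then $J^*\to J_0$ if and only if $R\to0$, and $J^*\to c(1)$ if and only if $R\to\infty$.
\end{thm}

\begin{proof}
The first equivalence follows from Propositions \ref{small} and \ref{strict}, the latter applied along a subsequence.

Let $R\to\infty$. Since $J^*$ is non-increasing in $r$, we may assume that $r\le L^{-2}$. Use the relay rule with the parameters \eqref{choice2} and $\nu=1$. As in the preceding proof, $L\av{U+D}\to0$ and $\av{1-X/L}\to0$. By the continuity of $c$, we get $\mathcal E\to0$.

Conversely, suppose that $J^*\to c(1)$ while $R$ is bounded along a subsequence. There are then rules with $L\av{U+D}\le\eps_L$, where $\eps_L\to0$ and $\eps_L\ge1/L$. Along the subsequence they remain admissible when $R$ is increased to $R'=\log(1/\eps_L)$. Corollary \ref{logcor} gives $\e^{-R'}\ge\e^{-C\sqrt{R'}}$, which is false for large $L$.
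\end{proof}

\begin{rem}
For constant costs we have not determined the factor before the exponential when $rL^2\not\to0$, nor the exponent when $rL\not\to0$. In these ranges the cubic terms discarded in \eqref{Gamma} and in Lemma \ref{lower}, respectively, are no longer negligible.
\end{rem}

\section{Example: linear costs}\label{Example}

Let $c(y)=\overline c-(\overline c-\underline c)y$ with $\overline c>\underline c>0$. For $R\to\infty$ and $r\log L\to0$, Theorem \ref{power} becomes
\begin{equation}\label{linear}
J^*-\underline c\sim\frac{\overline c-\underline c}{2}\Bigl(\frac{3\sigma^4\log^2R}{R}\Bigr)^{1/3}.
\end{equation}
The parameters $j_1$, $j_2$ and $\rho_2$, which determine the best fixed load, do not enter this leading term.

The numerical example in \cite{A2} has $j_1=1$, $\rho_2=\frac12$, $\underline c=1$, $\overline c=2$ and $\sigma^2=1$. The load $1$ is found there to be optimal for $j_2\approx1.34$. Take $j_2=\frac43$ and write $\mathcal L(\zeta)=\coth\zeta-1/\zeta$. Then \eqref{F} reads
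$$F(\zeta)=\tfrac83+\tfrac76\,\zeta\mathcal L(\zeta)+\tfrac12\bigl(\zeta/3-\mathcal L(\zeta)\bigr).$$
The function $\mathcal L$ is odd, and $t/(3+t)\le\mathcal L(t)\le t/3$ for $t\ge0$. Hence $J_0=F(0)=\frac83$. Table \ref{tab} shows how far this value can be lowered at several speeds of adjustment.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}\hline
Speed $r$ & Leading term of $J^*-1$\\ \hline
$o(L^{-3})$ & $5/3$\\
$L^{-5/2}$ & $(3/32)^{1/3}L^{-1/6}(\log L)^{2/3}$\\
$L^{-2}$ & $(3/8)^{1/3}L^{-1/3}(\log L)^{2/3}$\\
$L^{-1}$ & $(3/2)^{1/3}L^{-2/3}(\log L)^{2/3}$\\ \hline
\end{tabular}
\medskip
\caption{Least expenses above the lowest water cost}\label{tab}
\end{center}
\end{table}

\end{document}
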